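# A Short Analysis of Residual Based Sampling for Online Low Rank Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the two main theorems of Bhaskara, Lattanzi, Vassilvitskii and Zadimoghaddam (FOCS 2019), on online Principal Component Analysis (PCA) and online Column Subset Selection (CSS). One rule serves both problems: keep a column with probability equal to its squared residual norm divided by a threshold (capped at one), and then raise the threshold slightly. The analysis rests on computing the volume of one parallelepiped in two orders, together with a scalar Chernoff bound.**

**The argument reaches a $(1+\epsilon)$ approximation directly, with no intermediate logarithmic approximation, no second algorithm run on the residuals, and no guessing of the optimal error. It also improves the bounds of the original theorems.**

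***Keywords*—low rank approximation; online algorithms; column subset selection; adaptive sampling**

## I. Introduction

PCA and CSS are two standard ways of summarizing a data matrix $A\in\mathbb R^{d\times n}$. PCA describes the columns $A_1,\dots,A_n$ by their coordinates in a subspace of small dimension. CSS asks for a good subspace spanned by a few of the columns themselves. In both cases the benchmark is

$$\mathrm{OPT}:=\|A-A^{(k)}\|_F^2,$$

where $A^{(k)}$ is a best approximation to $A$ of rank at most $k$.

*Online model.* The matrix is fixed in advance and shown to the algorithm one column at a time. The response to each column is final.

**Definition I.1** (Online PCA). *On receiving $A_i$, the algorithm outputs $Y_i\in\mathbb R^r$, where $r$ is announced at the start. Writing $Y$ for the matrix of outputs, its error is the minimum of $\|A-\Phi Y\|_F^2$ over all $\Phi\in\mathbb R^{d\times r}$ with $\Phi^T\Phi=I$.*

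**Definition I.2** (Online CSS). *On receiving $A_i$, the algorithm either adds it to a set $S$ or discards it. Its error is $\|\Pi_S^\perp A\|_F^2$, where $\Pi_S^\perp$ projects orthogonally to the span of the final set $S$.*

*Prior work.* Boutsidis et al. [2] gave online PCA algorithms with error $\mathrm{OPT}+\epsilon\|A\|_F^2$. Bhaskara et al. [1] achieved error $(1+\epsilon)\mathrm{OPT}+\epsilon\xi$ for both problems, for any target $\xi>0$, with $r$ and $|S|$ depending only polylogarithmically on $\|A\|_F^2/\xi$. Their proof has three layers:

1. A sampling algorithm that works in phases gives a logarithmic approximation when $\xi\ge \mathrm{OPT}$.
2. Its residuals are fed to an additive-error algorithm, taken from [2] for PCA and from [11] for CSS.
3. A doubling procedure removes the assumption $\xi\ge\mathrm{OPT}$.

Each layer is carried out separately for the two problems.

### A. Our contributions

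We replace the three layers by a single argument that covers both problems. Throughout, $k\ge1$ is an integer, $\xi>0$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. These parameters are given to the algorithm, and no relation between $\xi$ and $\mathrm{OPT}$ is assumed. Following the convention of [1] that logarithmic factors are truncated from below, we put

$$L^*:=\max\{1,\ \log(\|A\|_F^2/\xi)\}.$$

*1) Online PCA:*

**Theorem I.3.** *Given an upper bound $L\ge L^*$, there is an online PCA algorithm with the following properties.*

1. *Its embedding dimension is $r=O\big(\frac{L}{\epsilon}\,(kL+k\log\frac1\epsilon+\log\frac1\delta)\big)$, and each step takes time $O(rd)$.*
2. *With probability at least $1-\delta$,*
$$\min_{\Phi\in\mathbb R^{d\times r},\ \Phi^T\Phi=I}\|A-\Phi Y\|_F^2\le(1+\epsilon)\mathrm{OPT}+\epsilon\xi .$$

Since $\log\frac1\epsilon\le\frac1\epsilon$, we have $r=O(k/\epsilon^2)\cdot(L+\log\frac1\delta)^2$. This implies Theorem I.3 of [1], which has the same error bound and dimension $O(k/\epsilon^2)\cdot(L+\log\frac1\delta)^4$.

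*2) Online CSS:*

**Theorem I.4.** *There is an online CSS algorithm that is given no bound on $L^*$ and has the following properties.*

1. *Each step takes time $O((|S|+1)d)$. The decision about $A_i$ takes only $O(|S|+1)$ operations per nonzero entry of $A_i$, and further work is needed only when $A_i$ is kept.*
2. *With probability at least $1-\delta$, we have both*
$$|S|=O\Big(\frac{L^*}{\epsilon}\Big(kL^*+k\log\frac1\epsilon+\log\frac1\delta\Big)\Big)\quad\text{and}\quad \|\Pi_S^\perp A\|_F^2\le(1+\epsilon)\mathrm{OPT}+\epsilon\xi .$$

Taking $\delta=1/3$ gives $|S|=O(k/\epsilon^2)\cdot(L^*)^2$, and hence Theorem I.4 of [1].

### B. Related work

The closest work is [1], from which we take two ideas. One is to sample columns online according to their residual norms. The other is to control a product of residuals by viewing it as a volume. The first idea goes back to Meyerson's facility location algorithm [13] and to the adaptive sampling of Deshpande and Vempala [7]. A sampling threshold that grows during the run was used for online $k$-means by Liberty, Sriharsha and Sviridenko [12].

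Braverman et al. [3] later approached online low rank approximation through online ridge leverage scores and projection-cost preserving samples. For a stream with condition number $\kappa$, they obtain a purely multiplicative guarantee for subset selection with $O(\frac k\epsilon\log n\log^2\kappa)$ vectors. Their analysis relies on matrix concentration, their bounds depend on $n$ and $\kappa$, and their PCA algorithm calls that of [1]. Woodruff and Yasuda [15] treat online subset selection for $\ell_p$ losses.

Determinants appear in several neighboring analyses. Cohen, Musco and Pachocki [6] use a regularized log-determinant as a potential for online row sampling, and our parameter $\eta$ below plays a role similar to their regularizer. Offline residual sampling is also known as randomly pivoted QR or Cholesky [5]. Epperly [9] and Divan and Gilles [8] analyze it using the identity between products of pivots and minors. Finally, the name "online PCA" is also used for a regret minimization problem [4], [14], which we do not consider.

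### C. Overview of techniques

The geometric lemma of [1] counts the vectors whose residuals exceed a common threshold. Such a count bounds the number of samples, but it loses a logarithmic factor when converted into an error bound. The second layer of that proof exists to recover this factor.

We instead compare the squared residual $\rho_i$ of each column with *that column's own* cost $c_i$ in the optimal solution, slightly regularized. Call the fraction of $\rho_i$ that exceeds $c_i$ the *gain* of the column. Our geometric lemma says that the gains of the kept columns add up to about $kL$ at most, however those columns are chosen.

Suppose a column is kept with probability $\rho_i/\lambda$. Then the amount by which $\rho_i$ exceeds $c_i$ is exactly $\lambda$ times the expected gain collected from it. The total error is therefore about $\mathrm{OPT}+\lambda kL$ at most, with coefficient one on $\mathrm{OPT}$.

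This reasoning allows $\lambda$ to increase during the run. We hold it at roughly an $\epsilon/(kL)$ fraction of the cost paid so far, with the cost counted from $\xi$. The excess error is then an $O(\epsilon)$ fraction of the total cost, and the sum of the sampling probabilities is bounded by a telescoping sum. The column-by-column lemma and this way of charging the excess are, to our knowledge, the new steps.

## II. Notation and preliminaries

Logarithms are natural, and running times count operations on real numbers. For a set of vectors or a subspace $W$, we write $\Pi_W$ for the orthogonal projection onto its span, and $\Pi_W^\perp=I-\Pi_W$. The submatrix of $A$ with column indices in $B$ is $A_{(B)}$.

We use the following standard Chernoff bound for adaptively chosen variables (cf. Freedman [10]). Its proof is included in Section V.

**Lemma II.1.** *Let $X_1,\dots,X_n\in[0,1]$ be random variables adapted to a filtration $(\mathcal F_i)$, and let $\mu_i=\mathbb E[X_i\mid\mathcal F_{i-1}]$. For $\tau>0$, each of the inequalities*

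$$\sum_i X_i\le2\sum_i\mu_i+\tau,\qquad\qquad\sum_i\mu_i\le2\sum_iX_i+2\tau$$

*fails with probability at most $e^{-\tau}$.*

### A. Key geometric lemma

The next lemma says that a sequence of vectors cannot often be much farther from the span of its predecessors than from a fixed $k$-dimensional subspace.

**Lemma II.2.** *Let $U\subseteq\mathbb R^d$ be a subspace of dimension at most $k$, and let $\eta>0$. For vectors $v_1,\dots,v_m\in\mathbb R^d$, define*

$$\rho_i=\|\Pi^\perp_{\{v_1,\dots,v_{i-1}\}}v_i\|^2,\qquad c_i=\|\Pi_U^\perp v_i\|^2+\eta\|v_i\|^2,$$

*and let $T=\{i:\rho_i>c_i\}$. Then*

$$\sum_{i\in T}\Big(1-\frac{c_i}{\rho_i}\Big)\le k\log\Big(1+\frac1\eta\Big).$$

*Proof:* Let $u_1,\dots,u_h$ be an orthonormal basis of $U$, so $h\le k$. Identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^{d+h}$, and tilt each $u_j$ into a new coordinate:

$$w_j=u_j+\sqrt\eta\,e_{d+j}.$$

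Let $D$ be the Gram determinant (the squared volume) of the vectors $(v_i)_{i\in T}$ together with $w_1,\dots,w_h$. By Gram–Schmidt, for any ordering of these vectors, $D$ is the product of the squared distances from each vector to the span of those before it.

First list the $v_i$, $i\in T$, in their original order, followed by the $w_j$. Each $v_i$ contributes at least $\rho_i$, because omitting predecessors cannot decrease its distance to their span. Each $w_j$ contributes at least $\eta$, because every other vector vanishes in coordinate $d+j$.

Next list the $w_j$ first. They are orthogonal, so each contributes $1+\eta$. Each $v_i$ then contributes at most

$$\Big\|v_i-\sum_j\langle v_i,u_j\rangle w_j\Big\|^2=\|\Pi_U^\perp v_i\|^2+\eta\|\Pi_Uv_i\|^2\le c_i .$$

The two orders together give

$$0<\eta^h\prod_{i\in T}\rho_i\ \le\ D\ \le\ (1+\eta)^h\prod_{i\in T}c_i .$$

Hence $\sum_{i\in T}\log(\rho_i/c_i)\le k\log(1+1/\eta)$. The lemma follows from $1-x\le\log(1/x)$ for $x>0$. ∎

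## III. Online PCA

Both main theorems follow from one statement, in which each column is measured against the columns selected up to and including its own step. Put

$$K=k\Big(L+\log\frac3\epsilon\Big)+\log\frac2\delta,\qquad\alpha=\frac{\epsilon}{8K}. \tag{1}$$

**Theorem III.1.** *Let $L\ge L^*$, and let $S_1\subseteq\dots\subseteq S_n$ be the sets produced by Algorithm 1 below. With probability at least $1-\delta$,*

$$\sum_{i=1}^n\|\Pi_{S_i}^\perp A_i\|^2\le(1+\epsilon)\mathrm{OPT}+\epsilon\xi\qquad\text{and}\qquad|S_n|\le\frac{100KL}{\epsilon}.$$

### A. Description of the algorithm

---
**Algorithm 1** Residual sampling with a rising threshold

**Input:** Columns $A_1,A_2,\dots$, and parameters $k,\epsilon,\xi,\delta,L$.

1. Set $S_0=\emptyset$ and $\lambda_1=\alpha\xi$, with $\alpha$ as in (1).
2. When $A_i$ arrives:
   - Compute $\rho_i=\|\Pi^\perp_{S_{i-1}}A_i\|^2$ and $p_i=\min\{1,\rho_i/\lambda_i\}$.
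   - With probability $p_i$, keep the column and set $S_i=S_{i-1}\cup\{A_i\}$. Otherwise set $S_i=S_{i-1}$.
   - In either case, set $\lambda_{i+1}=(1+\alpha p_i)\lambda_i$.

---

*Implementation.* We store a matrix $V$ whose columns are an orthonormal basis for the span of the kept columns. Then $\rho_i=\|A_i\|^2-\|V^TA_i\|^2$, which takes $O(|S_{i-1}|+1)$ operations per nonzero entry of $A_i$. If $A_i$ is kept, then $\rho_i>0$, and we append $(A_i-VV^TA_i)/\sqrt{\rho_i}$ to $V$ in time $O(|S_i|d)$. The algorithms of [1] maintain an orthogonalized basis in the same way.

### B. Analysis

Let $U$ be the column space of $A^{(k)}$, so that $\|\Pi_U^\perp A\|_F^2=\mathrm{OPT}$. Set

$$\eta=\tfrac12\epsilon e^{-L},\qquad c_i=\|\Pi_U^\perp A_i\|^2+\eta\|A_i\|^2 .$$

Since $\|A\|_F^2\le e^L\xi$, we have

$$\sum_ic_i\le\mathrm{OPT}+\epsilon\xi/2. \tag{2}$$

Define the *gain* of column $i$ to be $g_i=1-c_i/\rho_i$ if $\rho_i>c_i$, and $g_i=0$ otherwise. In both cases $g_i\in[0,1]$ and $\rho_i(1-g_i)\le c_i$. Define the *cost* of column $i$ and the total cost by

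$$z_i=\lambda_ip_i=\min\{\rho_i,\lambda_i\},\qquad Z=\sum_iz_i .$$

The update rule reads $\lambda_{i+1}=\lambda_i+\alpha z_i$, so

$$\lambda_1\le\lambda_2\le\dots\le\lambda_{n+1}=\alpha(\xi+Z). \tag{3}$$

Finally, let $X_i\in\{0,1\}$ indicate whether $A_i$ is kept.

**Lemma III.2.** *In every run of Algorithm 1:*

(a) $\sum_i\|\Pi_{S_i}^\perp A_i\|^2\le Z$;

(b) $\sum_iX_ig_i\le k\,(L+\log\frac3\epsilon)$;

(c) $Z\le\mathrm{OPT}+\epsilon\xi/2+\alpha(\xi+Z)\sum_ip_ig_i$;

(d) $\sum_ip_i\le\frac2\alpha\log(1+Z/\xi)$.

*Proof:* (a) A kept column contributes zero. A discarded column has $p_i<1$, and so contributes $\rho_i=z_i$.

(b) Apply Lemma II.2 to the kept columns in order of arrival, and use $1+1/\eta\le3e^L/\epsilon$.

(c) Since $z_i\le\rho_i$ and $z_i=\lambda_ip_i$,

$$z_i=z_i(1-g_i)+z_ig_i\le c_i+\lambda_i\,p_ig_i .$$

Sum over $i$ and use (2) and (3).

(d) We have $x/2\le\log(1+x)$ on $[0,1]$, and $\alpha\le1$. Hence, by (3),

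$$\frac\alpha2\sum_ip_i\le\sum_i\log(1+\alpha p_i)=\log\frac{\lambda_{n+1}}{\lambda_1}=\log\Big(1+\frac Z\xi\Big).\qquad∎$$

*Proof of Theorem III.1:* Both $p_i$ and $g_i$ are determined by $X_1,\dots,X_{i-1}$. Given this history, $X_i$ has mean $p_i$ and $X_ig_i$ has mean $p_ig_i$. Take $\tau=\log(2/\delta)$, and apply the first inequality of Lemma II.1 to $(X_i)$ and the second to $(X_ig_i)$. With probability at least $1-\delta$,

$$|S_n|\le2\sum_ip_i+\tau\qquad\text{and}\qquad\sum_ip_ig_i\le2\sum_iX_ig_i+2\tau\le2K, \tag{4}$$

where the last step uses (b). Assume that (4) holds.

Since $2K\alpha=\epsilon/4$, part (c) gives $(1-\epsilon/4)Z\le\mathrm{OPT}+3\epsilon\xi/4$. As $(1-\epsilon/4)^{-1}\le1+\epsilon/3\le4/3$, we obtain

$$Z\le(1+\epsilon)\mathrm{OPT}+\epsilon\xi .$$

By (a), this proves the error bound.

Because $\mathrm{OPT}\le\|A\|_F^2\le e^L\xi$ and $L\ge1$, it also gives $1+Z/\xi\le2+2e^L\le e^{3L}$. So (4) and (d) yield

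$$|S_n|\le\frac{12L}{\alpha}+\tau=\frac{96KL}{\epsilon}+\tau\le\frac{100KL}{\epsilon}.\qquad∎$$

*Proof of Theorem I.3:* Announce $r=\min\{d,\lceil100KL/\epsilon\rceil\}$ and run Algorithm 1. Let $V_i$ be the stored basis after step $i$. Output $Y_i=V_i^TA_i$, padded with zeros to length $r$. If the basis ever acquires more than $r$ columns, stop the algorithm and output zero vectors from then on. Each step takes time $O(rd)$.

The kept columns are linearly independent, so there are never more than $d$ of them. Thus on the event of Theorem III.1 the algorithm is never stopped. Extend $V_n$ to a $d\times r$ matrix $\Phi$ with orthonormal columns. Each $V_i$ consists of the first $|S_i|$ columns of $\Phi$, so $\Phi Y_i=V_iV_i^TA_i=\Pi_{S_i}A_i$. Therefore

$$\|A-\Phi Y\|_F^2=\sum_i\|\Pi_{S_i}^\perp A_i\|^2\le(1+\epsilon)\mathrm{OPT}+\epsilon\xi.\qquad∎$$

## IV. Online column subset selection

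Algorithm 1 already selects columns, so it only remains to remove the need for $L$. We restart the algorithm whenever the current value of $L$ becomes too small for the data seen so far.

### A. Description of the algorithm

---
**Algorithm 2** Online CSS without a bound on $L^*$

**Input:** Columns $A_1,A_2,\dots$, and parameters $k,\epsilon,\xi,\delta$.

1. When $A_i$ arrives, assign $i$ to block $B_j$, where $j\ge1$ is the least integer with $\sum_{t\le i}\|A_t\|^2\le\xi\exp(2^j)$.
2. Process each nonempty block $B_j$ with a fresh copy of Algorithm 1, using $k$, $\epsilon$ and
$$\xi_j=2^{-j}\xi,\qquad\delta_j=2^{-j}\delta,\qquad L_j=2^{j+1}.$$
3. Add $A_i$ to $S$ if the copy processing it keeps it.

---

### B. Analysis

*Proof of Theorem I.4:* The blocks are consecutive intervals, so only one copy is active at a time, and its basis has at most $|S|$ columns. The running time follows from the implementation in Section III-A.

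The blocks do not depend on the random choices. For each nonempty block,

$$\log\big(\|A_{(B_j)}\|_F^2/\xi_j\big)\le2^j+j\log2\le L_j .$$

So Theorem III.1 applies to each of the fixed matrices $A_{(B_j)}$. Since $\sum_j\delta_j\le\delta$, its conclusions hold for all blocks at once with probability at least $1-\delta$. Assume that they do.

*Error.* Let $U$ again be the column space of $A^{(k)}$. The optimal rank-$k$ error of block $j$ is at most $\|\Pi_U^\perp A_{(B_j)}\|_F^2$, and these quantities sum to $\mathrm{OPT}$. The final set $S$ contains every set held by any of the copies. Hence

$$\|\Pi_S^\perp A\|_F^2\le\sum_j\Big((1+\epsilon)\|\Pi_U^\perp A_{(B_j)}\|_F^2+\epsilon\xi_j\Big)\le(1+\epsilon)\mathrm{OPT}+\epsilon\xi .$$

*Size.* Let $B_J$ be the last nonempty block. Either $J=1$ or $2^{J-1}<\log(\|A\|_F^2/\xi)$, and in both cases $2^J\le2L^*$. It follows that $\sum_{j\le J}L_j\le8L^*$, and that in every copy the parameter $K$ of (1) is at most

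$$K^*=k\Big(4L^*+\log\frac3\epsilon\Big)+\log\frac{4L^*}{\delta}=O\Big(kL^*+k\log\frac1\epsilon+\log\frac1\delta\Big).$$

Therefore $|S|\le\sum_{j\le J}100K^*L_j/\epsilon\le800K^*L^*/\epsilon$, as claimed. ∎

## V. Proof of the Chernoff bound lemma

*Proof of Lemma II.1:* For $x\in[0,1]$, convexity gives $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence

$$\mathbb E[e^{X_i}\mid\mathcal F_{i-1}]\le1+2\mu_i\le e^{2\mu_i},\qquad\mathbb E[e^{-X_i}\mid\mathcal F_{i-1}]\le1-\mu_i/2\le e^{-\mu_i/2}.$$

Conditioning on $\mathcal F_{n-1},\mathcal F_{n-2},\dots$ in turn shows that $\exp\big(\sum_i(X_i-2\mu_i)\big)$ and $\exp\big(\sum_i(\mu_i/2-X_i)\big)$ both have expectation at most $1$. By Markov's inequality, each exceeds $e^\tau$ with probability at most $e^{-\tau}$. ∎
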